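# A logarithmic bound on the cost of nonlinearity in strongly connected networks of identical incrementally passive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of $n$ identical, incrementally passive, possibly nonlinear subsystems are considered on a strongly connected directed graph. It is shown that the $L_2$ gain from disturbances to disagreement is at most $35\ln n$ times that of a network of single integrators on the same graph. Both gains are weighted by the left null vector of the Laplacian. The usual bound in terms of algebraic connectivity can be off by a factor of order $n/\ln n$. The logarithm cannot be replaced by a constant: on some graphs, subsystems with vector-valued ports attain a ratio of order $\sqrt{\ln n}$. As a consequence, an error bound for model reduction by clustering is obtained for strictly incrementally passive subsystems, provided that the clusters are strongly connected and weakly coupled to each other.

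## I. Introduction

Clustering simplifies a networked system by letting one subsystem stand for a group of subsystems that behave alike. Besselink, Sandberg and Johansson [1], [2] showed that, for identical *linear* passive subsystems on a *tree*, such groups can be found from the graph alone. Passivity bounds the Gramians of the network by those of a network of integrators, and diagonal edge Gramians then indicate which subsystems cannot be driven far apart.

A clustered model makes sense for nonlinear subsystems on any graph. The question therefore arises whether a network of integrators still predicts, in that generality, how far subsystems can be driven apart. Clustering has since been developed for directed linear networks [3], weakly connected linear networks [4], and nonlinear networks [5], including Lur'e networks under a small-gain condition [6]. These works do not address this question.

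The synchronization literature gives partial answers. Global conditions for nonlinear subsystems on directed graphs are based on an algebraic connectivity [7], [8], on paths in a symmetrized graph [9], or on a structured Lyapunov inequality that is solved for the graph at hand [10], [11]. Symmetrization discards the transport along directed cycles, which can speed up linear consensus by a factor of order $n$ [12]. The linear analysis captures this transport, but it relies on superposition.

The present paper shows that the linear prediction is correct up to a logarithm, for all strongly connected graphs and all identical incrementally passive subsystems.

1. The worst-case disagreement gain lies between the gain of the integrator network and $35\ln n$ times that gain (Theorem 4). Equivalently, requiring the Gramian to be diagonal on the edges of the complete graph costs at most this factor.
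2. The ratio of the two gains can be of order $\sqrt{\ln n}$ (Theorem 6). The exact exponent of the logarithm, which lies in $[1/2,1]$, is not determined here.
3. For strictly incrementally passive subsystems and weakly coupled, strongly connected clusters, the projection of [1] has an error bound in terms of the linear gains of the clusters (Theorem 9).

To the author's knowledge, neither of the first two results was known. The upper bound is proved by following a random walk on the graph. Unless the network dissipates much energy, the flow of a single uncoupled subsystem recovers the output at the start of the walk from the vertex where it ends. This is impossible once the walk has mixed. Martingales have been used in a related spirit for symmetric matrices in nonlinear spectral calculus [13].

Section II states the problem. Sections III and IV contain the upper and lower bounds, and Section V treats clustering. An example and conclusions follow in Sections VI and VII.

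*Notation.* The inner product and norm of a real Hilbert space are written $y\cdot y'$ and $|y|$. An $n\times n$ matrix acts on $n$-tuples of such vectors by $(Ly)_i=\sum_j (L)_{ij}y_j$. The vector of ones is $\mathbf 1$, and $e_i$ are orthonormal vectors. A map is nonexpansive if it is 1-Lipschitz. By Kirszbraun's theorem [14], a nonexpansive map from a subset of $\mathbb R^m$ to $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^m$.

## II. Problem setting

Consider $n\ge2$ identical subsystems
$$\Sigma_i:\quad \dot x_i=f(x_i,v_i),\qquad z_i=h(x_i),$$
with locally square integrable signals $v_i,z_i\in\mathbb R^m$.

**Definition 1.** The subsystem is *$\rho$-passive* if there is a function $S\ge0$ with $S(x,x)=0$ such that any two trajectories satisfy, for all $T\ge0$,
$$\int_0^T (v-v')\cdot(z-z')\,dt\ \ge\ \rho\int_0^T|z-z'|^2dt-S(x(0),x'(0)).\tag{1}$$
It is *incrementally passive* if (1) holds with $\rho=0$, and *strictly* so if (1) holds with $\rho>0$.

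For instance, $\dot x=f_0(x)+Bv$, $z=B^{\mathrm T}Qx$ with $Q\succ0$ is $\rho$-passive if $(x-x')^{\mathrm T}Q(f_0(x)-f_0(x'))\le-\rho|z-z'|^2$. With $\rho=0$, this includes the subsystems of [1].

The interconnection is
$$v_i=\sum_{j\neq i}w_{ij}(z_j-z_i)+u_i,\qquad\text{that is,}\qquad v=u-Lz,\tag{2}$$
where $w_{ij}\ge0$ and the $u_i$ are external inputs.

**Assumption 1.** The directed graph of $L$ is strongly connected.

There is then a unique positive vector $\nu$ with $\nu^{\mathrm T}L=0$ and $\nu^{\mathrm T}\mathbf 1=1$. Define
$$\langle y,y'\rangle=\sum_i\nu_i\,y_i\cdot y_i',\qquad \|y\|^2=\langle y,y\rangle,\qquad \tilde y_i=y_i-\sum_j\nu_jy_j .$$
For signals, $\|y\|_T^2=\int_0^T\|y(t)\|^2dt$. Direct expansion gives
$$\langle\tilde y,y'\rangle=\sum_{i<j}\nu_i\nu_j(y_i-y_j)\cdot(y_i'-y_j'),\tag{3}$$
$$\mathcal D(y):=\langle y,Ly\rangle=\tfrac12\sum_{i\ne j}\nu_iw_{ij}|y_i-y_j|^2.\tag{4}$$

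**Definition 2.** The *linear gain* is
$$\gamma_{\rm lin}(L)=\sup_{\omega\in\mathbb R}\|(\mathrm i\omega I+L)^{-1}\|,$$
where $L$ is restricted to $\{y\in\mathbb C^n:\nu^{\mathrm T}y=0\}$ with the weighted norm. The *nonlinear gain* $\gamma_{\rm nl}(L)$ is the infimum of all $\gamma>0$ with the following property. For every incrementally passive subsystem, of any dimensions, and every initial state of the network, there is a constant $c$ such that
$$\|\tilde z\|_T^2\le\gamma^2\|u\|_T^2+c\qquad\text{for all } u \text{ and } T.$$

The linear gain is the $H_\infty$ norm from $u$ to $\tilde z$ for the integrators $\dot z_i=v_i$. Hence $\gamma_{\rm lin}\le\gamma_{\rm nl}$. The aim is to prove a converse inequality and to use it for clustering.

## III. Edge Gramians and synchronization

### A. Diagonal edge Gramians

The dynamics are first removed from the problem. The two lemmas below serve only as tools. They adapt Minty's extension argument [15] and the Gram matrix duality used for monotone operators in [16] to the Lyapunov functions of [10].

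**Definition 3.** A pair $(z,u)$ of $n$-tuples in a real Hilbert space is *admissible* if $v=u-Lz$ satisfies $(z_i-z_j)\cdot(v_i-v_j)\ge0$ for all $i,j$. The least constant such that $\|\tilde z\|\le\gamma_0\|u\|$ for all admissible pairs is denoted by $\gamma_0$.

By (3), an admissible pair satisfies $\langle\tilde z,u-Lz\rangle\ge0$, so that
$$\mathcal D(z)\le\|\tilde z\|\,\|u\|.\tag{5}$$
This yields the usual estimate $\gamma_0\le1/\alpha(L)$, where $\alpha(L)=\min_{\tilde y\neq0}\mathcal D(y)/\|\tilde y\|^2>0$ is the algebraic connectivity; compare [7], [8].

**Lemma 1.** Every admissible pair is, after an isometric embedding in some $\mathbb R^m$, a limit of admissible pairs satisfying
$$\varphi(z_i)+(Lz)_i=u_i,\qquad i=1,\dots,n,\tag{6}$$
for some Lipschitz map $\varphi$ that is monotone, meaning $(y-y')\cdot(\varphi(y)-\varphi(y'))\ge0$.

*Proof.* The vectors span a finite-dimensional space. Append the coordinates $\varepsilon e_i$ to both $z_i$ and $v_i$, and redefine $u=v+Lz$. All inequalities in Definition 3 with $i\ne j$ become strict. Thus $z_i\mapsto z_i-\eta v_i$ is nonexpansive for small $\eta>0$. Extend it to a nonexpansive map $\Psi$, and set $\varphi(y)=(y-\Psi(y))/\eta$. Finally, let $\varepsilon\to0$. ∎

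Let $E$ be an incidence matrix of the complete graph on the $n$ vertices, and let $M=\operatorname{diag}\{\nu_i\}$.

**Lemma 2.** It holds that $\gamma_{\rm nl}=\gamma_0$. For every $\gamma>\gamma_0$, and for no $\gamma<\gamma_0$, there is a diagonal $D=\operatorname{diag}\{d_{ij}\}\succeq0$ such that $K=EDE^{\mathrm T}$ satisfies
$$KL+L^{\mathrm T}K-KM^{-1}K\succeq\gamma^{-2}(M-\nu\nu^{\mathrm T}).\tag{7}$$

*Proof.* By completing the square in $u$, (7) is equivalent to
$$2\sum_{i<j}d_{ij}(z_i-z_j)\cdot(v_i-v_j)\le\|u\|^2-\gamma^{-2}\|\tilde z\|^2\tag{8}$$
for all $z,u$ and $v=u-Lz$. Integrating (8) and using (1) shows that (7) implies $\gamma_{\rm nl}\le\gamma$.

A pair satisfying (6) is an equilibrium of the network with the incrementally passive subsystems $\dot z_i=-\varphi(z_i)+v_i$. Letting $T\to\infty$ in Definition 2 and using Lemma 1 gives $\gamma_0\le\gamma_{\rm nl}$.

Now let $\gamma>\gamma_0$. On $\{(z,u)\in\mathbb R^{2n}:\nu^{\mathrm T}z=0\}$, consider the quadratic forms
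$$q_0=\gamma^{-2}\|z\|^2-\|u\|^2,\qquad q_{ij}=2(z_i-z_j)(v_i-v_j).$$
Suppose that no form $q_0+\sum d_{ij}q_{ij}$ with $d_{ij}\ge0$ is negative definite. Separation from the negative definite cone gives a nonzero positive semidefinite matrix whose trace pairing with $q_0$ and with each $q_{ij}$ is nonnegative. This is the Gram matrix of a nonzero admissible pair with $z=\tilde z$ and $\|z\|\ge\gamma\|u\|$, which contradicts $\gamma>\gamma_0$. Hence (8) holds for some $D$. ∎

*Remark 1.* Suppose that the underlying graph is a tree and that $D$ is positive exactly on its edges. Restrict $E$ and $D$ to those edges, and let $L_{\rm e}$ be the edge Laplacian of [1]. The left side of (7) then equals
$$ED\big(L_{\rm e}D^{-1}+D^{-1}L_{\rm e}^{\mathrm T}-E^{\mathrm T}M^{-1}E\big)DE^{\mathrm T}.$$
So $D^{-1}$ defines a generalized edge controllability Gramian in the sense of [1]. If instead any $K\succeq0$ with $K\mathbf 1=0$ is allowed, the bounded real lemma shows that the infimal $\gamma$ in (7) is $\gamma_{\rm lin}$. The storage function $K\otimes Q$ used in [1] then shows that $\gamma_{\rm lin}$ is the worst-case gain over all linear passive subsystems considered there. ◁

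### B. Comparison with the linear gain

Let $X_t$ be the stationary Markov chain that jumps from $i$ to $j$ at rate $w_{ij}$. It has distribution $\nu$ and transition matrices $\mathrm e^{-tL}$. The following lemma is the main step.

**Lemma 3.** Let $(z,u)$ satisfy (6) with $\varphi$ Lipschitz and monotone. Let $y_k(s)$ solve $\dot y=-\varphi(y)$ with $y_k(0)=z_k$. Then, for every $\tau>0$ and with $\kappa=2\mathrm e\ln n-1$,
$$\big(\mathbb E\,|z_{X_0}-y_{X_\tau}(\tau)|^2\big)^{1/2}\le\tau\|u\|+\sqrt{2\kappa\tau\,\mathcal D(z)}.\tag{9}$$

*Proof.* Fix $\eta>0$ and define
$$\delta_k(s,i)=\big(|z_i-y_k(s)|^2+\eta^2\big)^{1/2},\qquad p=\frac{z_i-y_k(s)}{\delta_k(s,i)}.$$
Monotonicity gives
$$\partial_s\delta_k(s,i)=p\cdot\varphi(y_k(s))\le p\cdot\varphi(z_i).$$
Convexity gives $\delta_k(s,i)-\delta_k(s,j)\le p\cdot(z_i-z_j)$, and therefore $(L\delta_k)(s,i)\le p\cdot(Lz)_i$. Adding these inequalities and using (6) and $|p|\le1$ yields
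$$(\partial_s\delta_k+L\delta_k)(s,i)\le|u_i|.\tag{10}$$

By Dynkin's formula, each process
$$Z^k_t=\delta_k(\tau-t,X_t)-\delta_k(\tau,X_0)+\int_0^t(\partial_s\delta_k+L\delta_k)(\tau-r,X_r)\,dr$$
is a martingale on $[0,\tau]$. By (10), the inequality
$$\delta_k(\tau,X_0)\le\delta_k(0,X_\tau)+\int_0^\tau|u_{X_r}|\,dr-Z^k_\tau$$
holds on every sample path, for all $k$ simultaneously. It can therefore be evaluated at the random index $k=X_\tau$, for which $\delta_k(0,X_\tau)=\eta$. This gives
$$|z_{X_0}-y_{X_\tau}(\tau)|\le\eta+\int_0^\tau|u_{X_r}|\,dr+\max_k|Z^k_\tau|.\tag{11}$$

The vector $Z_t\in\mathbb R^n$ is a compensated sum of jumps. A transition from $i$ to $j$ changes it by a vector $\Delta$ with $|\Delta|_\infty\le|z_i-z_j|$. For $q\ge2$, the squared $\ell_q$ norm $\psi=|\cdot|_q^2$ satisfies
$$\psi(Z+\Delta)-\psi(Z)-\nabla\psi(Z)\cdot\Delta\le(q-1)|\Delta|_q^2 ,$$
as in the proof of Nemirovski's inequality [17]. The derivative of $\mathbb E\psi(Z_t)$ is the expectation of the left side, summed over the possible jumps with their rates. Hence, by (4),
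$$\mathbb E\max_k|Z^k_\tau|^2\le\mathbb E\psi(Z_\tau)\le(q-1)n^{2/q}\cdot2\tau\mathcal D(z).$$
Take $q=2\ln n$ if $n\ge3$, and $q=2$ if $n=2$. In both cases $(q-1)n^{2/q}\le\kappa$.

By stationarity, the integral in (11) has root mean square at most $\tau\|u\|$. Minkowski's inequality and $\eta\to0$ now give (9). ∎

**Theorem 4.** Under Assumption 1,
$$\gamma_{\rm lin}(L)\ \le\ \gamma_{\rm nl}(L)\ <\ 35\,\gamma_{\rm lin}(L)\ln n .$$
In particular, (7) has a solution with diagonal $D\succeq0$ for $\gamma=35\,\gamma_{\rm lin}(L)\ln n$.

*Proof.* Wei's theorem [18, Theorem 1.3] states that an m-accretive operator $A$ on a Hilbert space satisfies $\|\mathrm e^{-tA}\|\le\mathrm e^{\pi/2-t/g}$, where $1/g=\inf\{\|(A-\mathrm i\omega)y\|:\omega\in\mathbb R,\ \|y\|=1\}$. By (4), it applies to $L$ on $\{\nu^{\mathrm T}y=0\}$, with $g=\gamma_{\rm lin}$. For $\tau=3\gamma_{\rm lin}$, the squared norm of $\mathrm e^{-\tau L}$ on this subspace is thus at most $\mathrm e^{\pi-6}<0.06$.

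By Lemmas 1 and 2, it suffices to consider pairs satisfying (6). The best mean-square predictor of $z_{X_0}$ from $X_\tau$ is the conditional expectation, which is given by the adjoint $(\mathrm e^{-\tau L})^*$ in the weighted inner product. Since $y_{X_\tau}(\tau)$ is a function of $X_\tau$,
$$\mathbb E|z_{X_0}-y_{X_\tau}(\tau)|^2\ge\|\tilde z\|^2-\|(\mathrm e^{-\tau L})^*\tilde z\|^2\ge s^2\|\tilde z\|^2,\qquad s=\sqrt{0.94}.$$
Together with (9) and (5), this gives
$$s\|\tilde z\|\le\tau\|u\|+\sqrt{2\kappa\tau\|\tilde z\|\|u\|}\le\tau\|u\|+\frac s2\|\tilde z\|+\frac{\kappa\tau}{s}\|u\|.$$
Therefore
$$\gamma_0\le\frac{2\tau(1+\kappa)}{s^2}=\frac{12\mathrm e}{0.94}\,\gamma_{\rm lin}\ln n<35\,\gamma_{\rm lin}\ln n.\qquad∎$$

The theorem also covers subsystems with a shortage of passivity, as is typical of oscillators.

**Corollary 5.** Let Assumption 1 hold and let $\gamma=35\,\gamma_{\rm lin}(L)\ln n$. If the subsystems are $\rho$-passive with $-1/\gamma<\rho\le0$, then
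$$(1-\gamma|\rho|)\,\|\tilde z\|_T\le\gamma\|u\|_T+c,$$
where $c$ is independent of $u$ and $T$. In particular, for $u=0$, every trajectory on $[0,\infty)$ with uniformly continuous outputs satisfies $z_i(t)-z_j(t)\to0$.

*Proof.* Apply (8) with $u-\rho\tilde z$ in place of $u$, and integrate. By (1), the left side is bounded below by a constant determined by the initial state. Thus $\|\tilde z\|_T\le\gamma\|u-\rho\tilde z\|_T+c$. The last claim follows from Barbalat's lemma. ∎

## IV. A lower bound on the cost of nonlinearity

If $\nu_iw_{ij}=\nu_jw_{ji}$ for all $i,j$, then $L$ is self-adjoint and $\gamma_{\rm nl}=\gamma_{\rm lin}=1/\alpha(L)$. This covers undirected graphs and strongly connected trees. In general, the ratio of the two gains is unbounded.

**Theorem 6.** There are a constant $c>0$ and strongly connected graphs with arbitrarily large $n$ for which
$$\gamma_{\rm nl}(L)\ge c\,\gamma_{\rm lin}(L)\sqrt{\ln n}.$$

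In the construction, walks of different types draw random letters from the same alphabets, but at slightly different times. They end with the same distribution, so the linear dynamics forget the type. A nonlinear subsystem can use the difference in timing to retain it. This is related to the gap between Markovian and general couplings [19].

### A. Construction

Let $N$ be a large power of two, and set $\sigma=\pi/(2N)$ and $\theta_r=r\sigma$. For $1\le r<N$, let $q_r$ be the least power of four with $q_r\cos^2\theta_r\ge1$. Since $\cos\theta_r\ge(N-r)/N$,
$$4^{N-1}\le\prod_rq_r\le(2\mathrm e)^{2N}.$$
Define $\beta$, a power of two, by $\beta^2=(\prod_rq_r)^7$. Let $\Omega=(\mathbb Z/\beta^N\mathbb Z)^2$.

Let $g_1,\dots,g_8$ be the four maps that send $(s_1,s_2)$ to
$$(s_1+2s_2,s_2),\quad(s_1+2s_2+1,s_2),\quad(s_1,s_2+2s_1),\quad(s_1,s_2+2s_1+1),$$
together with their inverses. By the Gabber–Galil theorem [20, Theorem 8.2], averaging over these maps has norm at most $5\sqrt2/8<1$ on functions of mean zero, for every modulus.

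Consider a discrete-time chain that cycles through layers $0,1,\dots,J$, where $J=14(N-1)+1$.

- Layer $0$ is $\Omega$. From $s\in\Omega$, the chain draws a uniform *type* $a\in\{1,\dots,8\}$. It moves to $(a,s',\xi)$, where $s'=g_a(s)$ and $\xi$ is the empty word.
- It passes through *stages* $b=2,\dots,8$, each made up of *rounds* $r=N-1,\dots,1$, in these orders. Round $r$ takes two transitions and appends to $\xi$ a uniform letter from $\{1,\dots,q_r\}$. Types $a\ne b$ draw the letter in the first transition and wait in the second. Type $b$ waits first and then draws.
- In layer $J$, the word $\xi$ is identified with an element of $\{0,\dots,\beta-1\}^2$. The chain moves to $\beta s'+\xi$ in layer $0$.

Both $s\mapsto s'$ and $s'\mapsto\beta s'+\xi$ preserve the uniform distribution on $\Omega$. The transition matrix $R$ of a full cycle therefore has norm at most $5\sqrt2/8$ on functions of mean zero.

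Set $\ell=N^{12}$ and $\Lambda=16N\ell$. For large $N$, $\Lambda$ divides $\beta$. Replace each state in layers $1,\dots,J$ by a directed path of $\ell$ vertices, and each $s\in\Omega$ by a path of
$$\ell_s=\Lambda+(s_1\bmod\Lambda)$$
vertices. The walk advances along a path one vertex at a time. From the last vertex, it moves to the first vertex of a successor state, with the probabilities given above.

Let $P$ be the resulting stochastic matrix, and put $L=I-P$. The graph is strongly connected and
$$\ln n=O(N^2).\tag{12}$$
A cycle starting from $s$ takes $\tau_s=\ell_s+J\ell\in[\Lambda,3\Lambda]$ moves. For uniform $s$, this time is uniform on $\Lambda$ consecutive integers. The weight $\nu_i$ is the probability that such a cycle visits $i$, divided by the mean of $\tau_s$. In particular, $\nu$ is constant along each path.

### B. The linear gain

**Lemma 7.** For these graphs, $\gamma_{\rm lin}(L)=O(\Lambda)$ as $N\to\infty$.

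*Proof.* Suppose not. Then, along a sequence $N\to\infty$, there are $\omega$ and $y$ with $\nu^{\mathrm T}y=0$ and $\|y\|=1$, such that $u=(\mathrm i\omega+L)y$ satisfies $\Lambda\|u\|\to0$. With $\zeta=1/(1+\mathrm i\omega)$, one has $y=\zeta(Py+u)$ and $|\zeta|\le1$.

Identify $\Omega$ with the first vertices of the paths in layer $0$. Let $X_t$ here denote the discrete-time walk, and let $\vartheta\le3\Lambda$ be its first positive time in $\Omega$. Iteration gives
$$y_i=\mathbb E_i[\zeta^\vartheta y_{X_\vartheta}]+H_i,\qquad|H_i|\le\mathbb E_i\sum_{t<\vartheta}|u_{X_t}|.\tag{13}$$
Write $|\cdot|_\Omega$ for the root mean square on $\Omega$. As $P$ is a contraction, $\|H\|\le3\Lambda\|u\|$. The Cauchy–Schwarz inequality and the description of $\nu$ also give $|H|_\Omega\le3\Lambda\|u\|$. If $X_0$ has distribution $\nu$, then $X_\vartheta$ has density at most $3$ relative to the uniform distribution on $\Omega$. Hence (13) implies $\sqrt3\,|y|_\Omega\ge1-o(1)$.

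On $\Omega$, write $y=\bar y+y^\circ$, with $\bar y$ constant and $y^\circ$ of mean zero. There, (13) reads $y_s=\zeta^{\tau_s}(Ry)_s+H_s$, so that
$$\big(|\bar y|^2+|y^\circ|_\Omega^2\big)^{1/2}\le\big(|\bar y|^2+\tfrac{50}{64}|y^\circ|_\Omega^2\big)^{1/2}+o(1).$$
It follows that $|\bar y|$ is bounded away from zero and that $|y^\circ|_\Omega=o(|\bar y|)$. The same equation then gives $|1-\zeta^{\tau}|_\Omega\to0$.

The mean of $\zeta^{\tau_s}$ has modulus at most $2/(\Lambda|1-\zeta|)$, so $\Lambda(1-\zeta)$ is bounded. Any limit point $\lambda$ of this sequence satisfies $\mathrm e^{-\lambda x}=1$ on an interval of length one, and hence $\lambda=0$. Consequently, $|\zeta^\vartheta-1|\le3\Lambda|1-\zeta|\to0$.

Now (13) gives $\|y-\bar y\mathbf 1\|=o(|\bar y|)$. But $\nu^{\mathrm T}y=0$ implies $\|y-\bar y\mathbf 1\|\ge|\bar y|$, which is a contradiction. ∎

### C. The nonlinear gain

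A *pulse* on a layer assigns a vector in $\mathbb R^m$, with $m$ large, to each state of that layer. It takes this value on the first $\ell$ vertices of the path of the state, and is zero elsewhere. The matrix $P^\ell$ maps a pulse on layer $j\ge2$ to a pulse on layer $j-1$, by averaging over successors. In the same way, it maps a pulse on layer $0$ to one on layer $J$.

A *step* consists of two operations. First, one nonexpansive map fixing the origin is applied at every vertex. Second, each scalar coordinate is multiplied by a power $P^t$, where $t\le2\Lambda$ may depend on the coordinate.

Let $y^{(k)}$ be the pulse on layer $0$ with values $e_{s\bmod\beta^k}$.

**Lemma 8.** For $1\le k<N$, there are $J+1$ steps that transform $y^{(k+1)}$ into $\chi y^{(k)}$, where
$$\chi=\big(\cos^{N-1}\!\sigma\,\sqrt{1-\sin\sigma}\big)^7=1-O(1/N).$$
Each step produces a pulse, and all exponents in the last step are at least $\Lambda$.

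*Proof.* The following fact is used repeatedly. Suppose that all vectors in two families have the same length, and that inner products in the second family are at least those in the first. Then the map sending the first family to the second, and $0$ to $0$, is nonexpansive. It extends to $\mathbb R^m$ by Kirszbraun's theorem.

Call $(s'\bmod\beta^k,\xi)$ the *context* of a state $(a,s',\xi)$. A pulse with unit values has *pattern* $(b,\theta)$ if:

- within each context, the types $a<b$ share one vector;
- the vector of type $b$ makes the angle $\theta$ with this vector;
- all remaining pairs of states have orthogonal vectors.

The first step applies $P^\ell$ to $y^{(k+1)}$. The residue of $\beta s'+\xi$ modulo $\beta^{k+1}$ corresponds bijectively to the context. The result is therefore pattern $(8,0)$ on layer $J$.

Next, suppose that the layer following round $r$ of stage $b$ carries pattern $(b,\theta_{r-1})$. For each context preceding the round, take a separate orthogonal subspace. In it, choose a unit vector $e$, and unit vectors $p_1,\dots,p_{q_r}$ orthogonal to $e$ that form a regular simplex centered at the origin. For the letter $l$ drawn in this round, assign the new values
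$$\cos\theta_r\,e+\sin\theta_r\,p_l\quad(a<b),\qquad\qquad\cos\sigma\,e+\sin\sigma\,p_l\quad(a=b).$$
To each type $a>b$, assign a further orthogonal unit vector that does not depend on $l$.

For equal letters, the inner products are unchanged, because $\theta_r-\sigma=\theta_{r-1}$. For different letters they were zero. They now either remain zero or are at least
$$\cos^2\theta_r-\frac{\sin^2\theta_r}{q_r-1}\ge0 .$$
The assignment is thus nonexpansive. Applying $P^\ell$ crosses the second transition of the round. This averages the values of type $b$ to $\cos\sigma\,e$ and leaves the other types unchanged.

In the following step, project onto the ball of radius $\cos\sigma$, and then replace each $p_l$ by $p_1$. Both operations are nonexpansive. The values no longer depend on $l$, so $P^\ell$ carries them unchanged across the first transition. The result is $\cos\sigma$ times pattern $(b,\theta_r)$, on the layer preceding the round.

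After all rounds of stage $b$ have been crossed, the pattern is $(b,\theta_{N-1})$. Since $\cos\theta_{N-1}=\sin\sigma$, a nonexpansive map fixing $0$ sends it to $\sqrt{1-\sin\sigma}$ times pattern $(b,\pi/2)$. This map is absorbed into the next step. For $b>2$, pattern $(b,\pi/2)$ is pattern $(b-1,0)$, so the argument repeats.

On layer $1$, the values are then orthogonal for distinct pairs $(a,s'\bmod\beta^k)$, and they have length $\chi$. Send them to $\chi e_{g_a^{-1}(s')\bmod\beta^k}$. This is well defined, because the $g_a^{-1}$ are integer affine maps, and it is nonexpansive. All eight successors of $s$ now carry $\chi e_{s\bmod\beta^k}$.

Finally, apply $P^{\ell_s}$ to the coordinate indexed by $s\bmod\beta^k$. The exponent depends only on this residue, since $\Lambda$ divides $\beta$. The result is $\chi y^{(k)}$. ∎

*Proof of Theorem 6.* The pulses $y^{(k)}$ have equal norms, which are scaled to one. By Lemma 8, with its maps rescaled accordingly, at most $14N^2$ steps transform $y^{(N)}$ into $\chi^{N-1}y^{(1)}$. Here $\chi^{N-1}\ge2c_0$ for an absolute constant $c_0>0$.

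Now replace every $P^t$ by $\mathrm e^{-tL}$. A scalar pulse $y$ satisfies $\langle y,P^jy\rangle=(1-j/\ell)\|y\|^2$ for $0\le j\le\ell$. Hence
$$\|P^jy-y\|^2\le4(j/\ell)\|y\|^2\qquad\text{for all } j\ge0.$$
The matrix $\mathrm e^{-tL}$ is the average of $P^j$ over a Poisson variable $j$ with mean $t$, and $\mathbb E|j-t|\le\sqrt t$. Therefore
$$\|\mathrm e^{-tL}y-P^ty\|\le2\big(\sqrt{2\Lambda}/\ell\big)^{1/2}\|y\|=O(N^{-11/4})\|y\|.$$
Neither the nonexpansive maps nor $\mathrm e^{-tL}$ amplify errors, so the total error is $O(N^{-3/4})$.

Let $x$ denote the state during this modified process. The support of $y^{(1)}$ has $\nu$-measure at most $1/2$, so $\|\tilde y^{(1)}\|^2\ge1/2$. For large $N$, the process thus ends with $\|\tilde x\|\ge c_0$. By (3) and (4), $\|\tilde x\|$ never increases. Hence $c_0\le\|\tilde x\|\le1$ throughout.

Take $\gamma>\gamma_{\rm nl}$ and $D$ as in Lemma 2, and put
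$$U=\sum_{i<j}d_{ij}|x_i-x_j|^2.$$
Nonexpansive maps do not increase $U$. By (8) with $u=0$, neither does running $\dot x=-Lx$ on any subset of the coordinates. While all coordinates run, (8) with $z=x$ and $u=U\tilde x$ gives
$$2U^2+\dot U\le(U^2-\gamma^{-2})\|\tilde x\|^2,\qquad\text{and so}\qquad\dot U\le-U^2-c_0^2/\gamma^2 .$$
During such times, $\arctan(\gamma U/c_0)\in[0,\pi/2)$ decreases at rate at least $c_0/\gamma$.

The last steps in the $N-1$ applications of Lemma 8 provide a total time of at least $(N-1)\Lambda$ during which all coordinates run. It follows that $\gamma\ge2c_0(N-1)\Lambda/\pi$. Lemma 7 and (12) complete the proof. ∎

## V. Model reduction through clustering

Partition the vertices into clusters $\mathcal C_1,\dots,\mathcal C_{\hat n}$, each inducing a strongly connected subgraph. Write $L=L_{\rm in}+L_{\rm ex}$, where the two Laplacians collect the edges within and between clusters. Let $L_k$ be the block of $L_{\rm in}$ for cluster $k$, and let $\nu^k$ be its normalized left null vector.

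Let the $k$-th columns of $V$ and $W$ be the indicator of $\mathcal C_k$ and the vector $\nu^k$ extended by zero, respectively. The reduced network consists of $\hat n$ copies of the subsystem, coupled by
$$\hat v=W^{\mathrm T}u-\hat L\hat z,\qquad\hat L=W^{\mathrm T}LV.\tag{14}$$
For a cluster $\{i,j\}$, one has $\nu^k=(w_{ji},w_{ij})/(w_{ij}+w_{ji})$, so this extends the projection of [1].

Since $L_{\rm in}V=0$ and $W^{\mathrm T}L_{\rm in}=0$, the matrix $\hat L$ is the Laplacian with weights
$$\hat w_{kl}=\sum_{i\in\mathcal C_k,\ j\in\mathcal C_l}\nu^k_iw_{ij}.$$
Its graph is strongly connected. For incrementally passive subsystems, synchronization in the sense of Corollary 5 is therefore preserved.

Let $\hat\nu$ be the normalized left null vector of $\hat L$. In this section, norms and inner products on the original vertices are weighted by $W\hat\nu$. Then $\Pi=I-VW^{\mathrm T}$ is the orthogonal projection that removes the cluster means. Define
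$$\lambda=\|L_{\rm ex}\|,\qquad\gamma=35\max_k\ \gamma_{\rm lin}(L_k)\ln|\mathcal C_k|,$$
where single vertices contribute zero to the maximum.

**Theorem 9.** Let Assumption 1 hold and let the clusters be strongly connected. Let the subsystems be $\rho$-passive with $\rho>0$, and assume that $9\gamma\lambda^2\le\rho$. If each subsystem starts in the same state as its representative in (14), then, for all $T$,
$$\|z-V\hat z\|_T\le2\sqrt{\gamma/\rho}\ \|\Pi(u-LV\hat z)\|_T.\tag{15}$$
If, in addition, all subsystems start at an equilibrium with zero input and output, then
$$\|z-V\hat z\|_T\le2\sqrt{\gamma/\rho}\,\Big(1+\frac\lambda\rho\Big)\|u\|_T.\tag{16}$$

*Proof.* Signals are regarded as elements of $L_2[0,T]$, and the subscript $T$ is omitted. Set
$$\varepsilon=z-V\hat z,\qquad r=u-L_{\rm ex}z,\qquad\delta=\|\Pi(u-LV\hat z)\|.$$
By (1), the restriction of $(z,r)$ to $\mathcal C_k$ is admissible for $L_k$. It remains so when the cluster mean is subtracted from $r$. Lemma 2 and Theorem 4 therefore give
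$$\|\Pi z\|\le\gamma\|\Pi r\|,\qquad\text{where}\qquad\|\Pi r\|\le\delta+\lambda\|\varepsilon\|.\tag{17}$$

Applying (1) to each subsystem and its representative gives $\rho\|\varepsilon\|^2\le\langle\varepsilon,v-V\hat v\rangle$. From (2) and (14),
$$v-V\hat v=-L_{\rm in}z+\Pi r-VW^{\mathrm T}L_{\rm ex}\varepsilon .$$
For the first term, $\langle\varepsilon,L_{\rm in}z\rangle=\langle z,L_{\rm in}z\rangle\ge0$ by (4). For the second, $\langle\varepsilon,\Pi r\rangle=\langle\Pi z,\Pi r\rangle$. For the third, write $\varepsilon=V\hat\varepsilon+\Pi z$ with $\hat\varepsilon=W^{\mathrm T}\varepsilon$. Then (4), applied to $\hat L$, gives
$$\langle\varepsilon,VW^{\mathrm T}L_{\rm ex}\varepsilon\rangle=\langle\hat\varepsilon,\hat L\hat\varepsilon\rangle_{\hat\nu}+\langle V\hat\varepsilon,L_{\rm ex}\Pi z\rangle\ge-\lambda\|\varepsilon\|\|\Pi z\|.$$
Combining these estimates with (17) yields
$$\rho\|\varepsilon\|^2\le\gamma(\delta+\lambda\|\varepsilon\|)(\delta+2\lambda\|\varepsilon\|)\le\gamma\big(\delta+\tfrac32\lambda\|\varepsilon\|\big)^2.$$
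Taking square roots and using $3\lambda\sqrt{\gamma/\rho}\le1$ proves (15).

Under the additional assumption, comparison with the equilibrium gives $\rho\|V\hat z\|^2\le\langle V\hat z,u\rangle$. Hence $\|V\hat z\|\le\|u\|/\rho$ and $\delta\le(1+\lambda/\rho)\|u\|$, which proves (16). ∎

The bound (15) only requires a simulation of the reduced network, and (16) is an a priori bound. Neither involves the order of the subsystems or a Lipschitz constant.

*Remark 2.* Consider a single cluster, and measure the error relative to $\|u\|_T/\rho$. By (15), this relative error is at most $2\sqrt{35\rho\gamma_{\rm lin}\ln n}$. Conversely, the error of any one-vertex model is at least $\|\tilde z\|_T$. For $\dot z_i=-\rho z_i+v_i$, the gain from $u$ to $\tilde z$ is at least $1/(\rho+1/\gamma_{\rm lin})$. A group can thus be merged accurately, for all $\rho$-passive subsystems, if $\rho\gamma_{\rm lin}\ln n$ is small, and only if $\rho\gamma_{\rm lin}$ is small. ◁

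*Remark 3.* The square root in (15) cannot be improved. Cluster two vertices with $w_{12}=w_{21}=1/(2\eta)$, where $\eta\le1/2$, so that $\gamma_{\rm lin}=\eta$. The three pairs
$$(z,v)=(\eta e_1,e_1),\quad(-\eta e_1,-e_1),\quad(\tfrac12\sqrt\eta\,e_2,0)$$
satisfy $(v-v')\cdot(z-z')>|z-z'|^2$. Extending $z\mapsto v-z$ as in Lemma 1 makes them equilibria of a $1$-passive subsystem $\dot z=-z-\varphi(z)+v$. For $u_1=-u_2=2e_1$, the original and reduced networks are contracting and converge to these equilibria. The limiting error is at least $\tfrac12\sqrt\eta$. ◁

## VI. Illustrative example

Consider a simplified counterflow heat exchanger, made up of two closed ducts of $k$ cells each, with $k\ge3$ odd. The cells are labeled $(i,\pm)$ with $i\in\mathbb Z/k\mathbb Z$, so that $n=2k$. Cell $(i,\pm)$ receives flow from $(i\pm1,\pm)$ with weight $1$, and exchanges heat with $(i,\mp)$ with weight $1/k$. This graph is a continuous-time version of the chain in [12], and $\nu$ is uniform.

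On the Fourier mode with angle $\theta\in(2\pi/k)\mathbb Z$, the Laplacian acts as
$$L_\theta=\Big(1-\cos\theta+\frac1k\Big)I+A_\theta,\qquad A_\theta=\begin{bmatrix}-\mathrm i\sin\theta&-1/k\\-1/k&\mathrm i\sin\theta\end{bmatrix}.$$
For a nonconstant mode, $|\sin\theta|\ge2/k$. Then $A_\theta^2=-\omega^2I$, where $\omega=(\sin^2\theta-k^{-2})^{1/2}$, and $\|A_\theta\|\le\sqrt3\,\omega$. It follows that
$$\|\mathrm e^{-tL_\theta}\|\le\mathrm e^{-t/k}\big(|\cos\omega t|+\sqrt3\,|\sin\omega t|\big)\le2\mathrm e^{-t/k}.$$
For $\theta=0$, the vector $(1,-1)$ has eigenvalue $2/k$. Hence $n/4\le\gamma_{\rm lin}\le n$, and Theorem 4 gives
$$n/4\le\gamma_{\rm nl}(L)\le35\,n\ln n .$$

On the other hand, the vector $(1,1)$ in the mode $\theta=2\pi/k$ shows that $\alpha(L)\le1-\cos(2\pi/k)\le8\pi^2/n^2$. The algebraic connectivity can therefore only certify a gain of order $n^2$, and a passivity shortage of order $n^{-2}$. Corollary 5 allows a shortage of order $1/(n\ln n)$. This is optimal up to the logarithm, because the linear cells $\dot z_i=(4/n)z_i+v_i$ already fail to synchronize. The comparison concerns growth in $n$, as the constant $35$ has not been optimized.

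## VII. Conclusions

On a strongly connected directed graph, a network of integrators determines the worst-case disagreement gain of identical incrementally passive subsystems to within a factor $35\ln n$. The separation of topology from subsystem dynamics in [1] thus survives both nonlinearity and directed cycles, and it gives clustering error bounds under the assumptions of Theorem 9. A loss of order $\sqrt{\ln n}$ can occur. Closing the gap between these two orders remains open, as does the question of whether the loss is unbounded for time-invariant subsystems with scalar ports.

## References

[1] B. Besselink, H. Sandberg, and K.H. Johansson. Model reduction of networked passive systems through clustering. arXiv:1312.7412, 2013.

[2] B. Besselink, H. Sandberg, and K.H. Johansson. Clustering-based model reduction of networked passive systems. *IEEE Trans. Automat. Control*, 61, 2016.

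[3] X. Cheng and J.M.A. Scherpen. Gramian-based model reduction of directed networks. arXiv:1901.01285, 2019.

[4] H. Min and E. Mallada. Learning coherent clusters in weakly-connected network systems. arXiv:2211.15301, 2022.

[5] P. Benner, S. Grundel, and P. Mlinarić. Clustering-based model order reduction for nonlinear network systems. arXiv:2003.06952, 2020.

[6] Stability-preserving model reduction of networked Lur'e systems. arXiv:2407.02202, 2024.

[7] C.W. Wu. On Rayleigh–Ritz ratios of a generalized Laplacian matrix of directed graphs. *Linear Algebra Appl.*, 402:207–227, 2005.

[8] L. Scardovi, M. Arcak, and E.D. Sontag. Synchronization of interconnected systems with applications to biochemical networks: an input-output approach. *IEEE Trans. Automat. Control*, 55, 2010.

[9] I. Belykh, V. Belykh, and M. Hasler. Generalized connection graph method for synchronization in asymmetrical networks. *Physica D*, 224:42–51, 2006.

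[10] C.W. Wu and L.O. Chua. Synchronization in an array of linearly coupled dynamical systems. *IEEE Trans. Circuits Syst. I*, 42, 1995.

[11] C.W. Wu. On a matrix inequality and its application to the synchronization in coupled chaotic systems. IBM Research Report RC23155, 2004.

[12] P. Diaconis, S. Holmes, and R.M. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 10, 2000.

[13] M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 1, 2013.

[14] M.D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22, 1934.

[15] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[16] E.K. Ryu, A.B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.*, 30, 2020.

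[17] L. Dümbgen, S.A. van de Geer, M.C. Veraar, and J.A. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 117, 2010.

[18] D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.*, 64, 2021. arXiv:1811.11904.

[19] K. Burdzy and W.S. Kendall. Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.*, 10, 2000.

[20] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43, 2006.
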